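\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{\textbf{A Quantile Solution to the Symmetric Many-Player Silent Duel with a Consolation Prize}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the many-player `silent duel', each of $n\geqslant 2$ equally skilled marksmen takes one shot at a target, choosing his distance in ignorance of the others. The longest hit earns a unit prize, and if nobody hits, each player receives a consolation prize $c$. Alpern and Howard showed that for $0\leqslant c<1$ there is exactly one symmetric equilibrium, and found it explicitly. We give a simpler proof, valid for every $c<1$. In terms of quantiles, the equilibrium condition places a certain probability density below a function whose integral is at most one. The two must agree almost everywhere, and uniqueness follows with no preliminary study of atoms or gaps. Sampling from the same density produces the equilibrium strategy, so no firing density has to be calculated or normalised.
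\end{abstract}

\section{Introduction}

Imagine several equally able contestants, each with a single attempt at a task whose difficulty he sets in secret. The prize goes to the hardest task that is actually accomplished, so ambition makes a success both more valuable and less likely. The contestants might be research teams choosing which problem to attack. Traditionally they are marksmen choosing how far from a target to fire, and with two of them the game is the `silent duel'. The rules must also say what happens when everyone fails. Each player then receives a consolation prize $c$, the usual choices being an equal share of the main prize, or nothing.

The two-player constant-sum solution can be found in \citet{Karlin1959}, and \citet{Radzik1996} recounts the history of such games of timing. For many players and $c=0$, the equilibrium is due to \citet{Sakaguchi1978} and its uniqueness to \citet{HenigONeill1992}, while \citet{PresmanSonin2006} allow unequal skills. \citet{Hilhorst2017} obtain the many-player constant-sum equilibrium from a nonlinear differential equation. \citet{AlpernHoward2019} determine the unique symmetric equilibrium for all $0\leqslant c<1$, by the simplest argument known to us.

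This note simplifies that argument. In the arXiv version, to which our comparisons refer, it first excludes atoms from the distribution of successful shots. It then bounds the distribution function, and shows the bound to be tight by excluding gaps in the support. Finally it differentiates to obtain a firing density, leaving to the reader the checks that this has mass one and gives an equilibrium. Here one chain of inequalities, \eqref{eq:squeeze}, replaces the arguments about atoms and gaps. For existence we construct a strategy that has mass one by definition. Both parts rest on the same elementary integral, \eqref{eq:integral}, and nothing is differentiated.

From Alpern and Howard we keep the notion of a score, the expression for the payoff of a shot, and the count of the total payout. We also view the duel as a contest between distributions under a moment constraint. Such contests go back to \citet{BellCover1980}, and \citet{AlpernHoward2017} treat the two-player duel as a game of ranking distributions. Quantile functions are a familiar tool in rank-order contests: see \citet{NutzZhang2021} and \citet{Whitmeyer2026}, whose uniqueness proofs for related games analyse atoms first. Our contribution is the observation that in the duel the moment constraint and the total payout already force equality in the equilibrium condition.

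\section{The model and solution}

Each of $n$ marksmen chooses a distance $x\in[0,1]$, scaled so that a shot from $x$ misses with probability $x$. A mixed strategy is a random distance $X$, with an arbitrary distribution function $G$ on $[0,1]$. Different players' choices and shots are independent. A player's \emph{score} $Y$ is $X$ if he hits and $-1$ if he misses. If anyone hits, a unit prize is divided equally among those with the top score. Otherwise everyone receives $c$. A strategy is a \emph{symmetric equilibrium} if, when all use it, nobody can raise his expected payoff by firing from some fixed distance instead (and hence nobody can do so by mixing).

Let $F$ be the distribution function of the score. On $[0,1]$ we have $dF(y)=(1-y)\,dG(y)$. Thus $F$ has no mass at $1$, and
\begin{equation}
\label{eq:budget}
\int_{[0,1)}\frac{dF(y)}{1-y}=\Pr(X<1)\leqslant 1 .
\end{equation}
The same relation shows that $F$ determines $G$ on $[0,1)$, and hence everywhere.

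The following theorem is that of \citet{AlpernHoward2019}. They assume $c\geqslant0$, but the sign of $c$ will play no part.

\begin{theorem}
\label{thm:main}
Let $n\geqslant2$ be an integer and let $c<1$. The equation
\begin{equation}
\label{eq:root}
z^n=1-nc+nz
\end{equation}
has exactly one root in $(1,\infty)$; call it $1/p$. The game has exactly one symmetric equilibrium. In it, each player misses with probability $p$ and has expected payoff $v=p^{n-1}$, and his score has support $\{-1\}\cup[0,b]$, with
\begin{equation}
\label{eq:F}
F(y)=p\left(\frac{1-cy}{1-y}\right)^{1/(n-1)}
\quad\text{for } 0\leqslant y\leqslant b=\frac{1-v}{1-cv}.
\end{equation}
\end{theorem}

\begin{proof}
On $[1,\infty)$ the function $z^n-nz$ increases strictly from $1-n<1-nc$ to infinity. This gives the claim about the root.

\emph{The equilibrium condition.} Let everyone use a strategy with score distribution $F$ and miss probability $q$. We may assume $q<1$, since otherwise a shot from $0$ would earn $1$ instead of $c$. The total payout is $nc$ if all miss and $1$ if not. So a player's expected payoff, and his expected payoff from a miss, are respectively
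\[
w=\frac{1-q^n}{n}+cq^n \qquad\text{and}\qquad k=cq^{n-1}.
\]
These satisfy
\begin{equation}
\label{eq:integral}
w-k=\int_q^1\bigl(u^{n-1}-k\bigr)\,du .
\end{equation}
The integrand is positive for $u>q$. Hence $w>k$, and
\[
r(u)=\frac{u^{n-1}-k}{w-k}
\]
is a continuous, strictly increasing probability density on $[q,1]$, which depends on the strategy only through $q$. Moreover
\begin{equation}
\label{eq:endpoint}
r(q)=1 \iff w=q^{n-1} \iff q=p ,
\end{equation}
because the middle equation fails at $q=0$, and otherwise multiplying it by $n/q^n$ gives \eqref{eq:root} with $z=1/q$.

A shot from $1$ earns $k<w$. A shot from $y<1$ earns at most $(1-y)F(y)^{n-1}+yk$, its value if all ties were won. A player can come arbitrarily close to this amount, since a shot from any $x>y$ earns at least $(1-x)F(y)^{n-1}+xk$. So we have an equilibrium if and only if $(1-y)F(y)^{n-1}+yk\leqslant w$ on $[0,1)$, that is,
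\begin{equation}
\label{eq:condition}
r(F(y))\leqslant\frac{1}{1-y}\quad\text{for } 0\leqslant y<1 .
\end{equation}

\emph{Uniqueness.} Suppose \eqref{eq:condition} holds, and let $Q(u)=\min\{y:F(y)\geqslant u\}$, for $0<u<1$, be the quantile function of the score. As for any distribution, $F(Q(u))\geqslant u$, and $Q$ carries the uniform distribution on $(0,1)$ to $F$. For $u\leqslant q$ we have $Q(u)=-1$. For $u>q$ we have $0\leqslant Q(u)<1$, so \eqref{eq:condition} gives $r(u)\leqslant r(F(Q(u)))\leqslant 1/(1-Q(u))$. Integrating, and using \eqref{eq:budget},
\begin{equation}
\label{eq:squeeze}
1=\int_q^1 r(u)\,du\;\leqslant\;\int_q^1\frac{du}{1-Q(u)}
=\int_{[0,1)}\frac{dF(y)}{1-y}\;\leqslant\;1 .
\end{equation}
Therefore $r=1/(1-Q)\geqslant1$ almost everywhere on $(q,1)$, and $r(q)\geqslant1$ by continuity. But \eqref{eq:condition} at $y=0$ gives $r(q)\leqslant r(F(0))\leqslant1$. So $q=p$ by \eqref{eq:endpoint}. This fixes $r$, hence $Q$ almost everywhere, and hence $F$ and $G$.

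\emph{Existence.} Take the density $r$ belonging to $q=p$. By \eqref{eq:endpoint} we have $r(p)=1$, $w=v$ and $k=cv$, so
\[
\xi(u)=1-\frac1{r(u)}=\frac{u^{n-1}-v}{u^{n-1}-cv}
\]
is an increasing bijection from $[p,1]$ to $[0,b]$. Let each player draw a number $U$ with density $r$ and fire from $\xi(U)$. Given $U=u$, he hits with probability $1/r(u)$, so
\[
\Pr(\text{he hits and } U>t)=\int_t^1\frac1{r(u)}\,r(u)\,du=1-t
\quad\text{for } p\leqslant t\leqslant1 .
\]
Taking $t=p$ shows that his miss probability is indeed $p$, so his payoff is $v$. For general $t$ the identity says that $F(\xi(t))=t$. Thus $F(b)=1$, and $r(F(y))=1/(1-y)$ on $[0,b]$, which rearranges to \eqref{eq:F} and gives the stated support. Condition \eqref{eq:condition} therefore holds with equality up to $b$. It also holds beyond $b$, where its left side is constant and its right side increases. So the strategy is an equilibrium.
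\end{proof}

\subsection{Special cases}

The construction also gives the distribution of the firing distance in closed form. For $0\leqslant x\leqslant b$,
\begin{equation}
\label{eq:G}
G(x)=\int_p^{F(x)}r(u)\,du=\frac{F(x)^n-p^n-ncv\,\bigl(F(x)-p\bigr)}{n(1-c)v}.
\end{equation}
We record what this says for the two usual consolation prizes.

\begin{proposition}
In the constant-sum game, $c=1/n$, the symmetric equilibrium has payoff $1/n$, and
\[
F(x)=\left(\frac{n-x}{n^2(1-x)}\right)^{1/(n-1)},\qquad
G(x)=\frac{xF(x)}{n(1-x)}\qquad\text{for } 0\leqslant x\leqslant\frac{n}{n+1}.
\]
\end{proposition}

\begin{proof}
Equation \eqref{eq:root} reduces to $z^{n-1}=n$, so $v=1/n$, and \eqref{eq:F} gives $F$ and $b$. Since $p^n=pv$, formula \eqref{eq:G} becomes $G=F\cdot(nF^{n-1}-1)/(n-1)$. Now substitute for $F^{n-1}$.
\end{proof}

This is the equilibrium found by \citet{Hilhorst2017}. For $n=2$ it reads $G(x)=\bigl((1-x)^{-2}-1\bigr)/8$ on $[0,2/3]$, with the classical density $1/\bigl(4(1-x)^3\bigr)$ \citep{Karlin1959}.

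\begin{proposition}
In the game with no consolation prize, $c=0$, let $1/p$ be the root of $z^n=1+nz$ in $(1,\infty)$. The symmetric equilibrium has payoff $v=p^{n-1}$, and
\[
F(x)=p\,(1-x)^{-1/(n-1)},\qquad
G(x)=\frac pn\Bigl((1-x)^{-n/(n-1)}-1\Bigr)\qquad\text{for } 0\leqslant x\leqslant1-v .
\]
\end{proposition}

\begin{proof}
Put $c=0$ in \eqref{eq:root}, \eqref{eq:F} and \eqref{eq:G}.
\end{proof}

This recovers the equilibrium of \citet{Sakaguchi1978} and \citet{HenigONeill1992}.

\section{Conclusion}

For equally skilled players and any consolation prize below the main prize, one probability density accounts for the whole of Alpern and Howard's theorem. Its total mass forces the equilibrium inequality to be tight, its value at the left endpoint gives the equation for the miss probability, and sampling from it gives the strategy. The absence of atoms and gaps among the firing distances is a consequence of the solution, and does not have to be established beforehand. Like the original theorem, ours asserts uniqueness only among symmetric equilibria.

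\end{document}
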